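# IsoRay: Conic Batch Selection Matches Every Unbiased Gradient Compressor, Locally and up to Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Online batch selection replaces the sum of $b$ per-example gradients by a nonnegative combination of $k$ of them. Existing guarantees bound the error by a clustering cost or a spectral tail, but do not say whether a given batch admits a better summary. We answer this for unbiased summaries of every batch, up to constant factors in error and budget. The comparison is local: a summary must also work when each gradient keeps its direction and is shortened by at most half.

Let $A_m$ be the least sum of distances from the gradients to an $m$-dimensional subspace. We prove that every unbiased compressor using $R$ bits and $R$ linear coefficients has variance $\Omega(A_{288R}^2/R)$ on some such rescaling. An efficient selector, IsoRay, reads only the Gram matrix and has variance $O(A_{k/64}^2/k)$ on all of them, for $k\ge8$. Thus $O(R)$ examples with nonnegative weights are as good as any such compressor.

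For i.i.d. batches from any distribution we give a second guarantee that needs no rescaling. With $k'\ge Ck\log(eb/k)$ examples, the expected error of IsoRay is within $O(b/k')$ of that of the best $k$-subset with arbitrary real weights, biased or not. This factor is constant at a fixed selection ratio.

## 1 Introduction

An online batch selector inspects $b$ candidate gradients and updates the model on a weighted subset of size $k$. Validation-free selectors choose this subset to reproduce the batch gradient. PRISM (Tang et al., 2026) does so by covering the preconditioned gradients with $k$ rays. Its analysis bounds the optimization error by the energy that the rays leave uncovered.

That analysis leaves two questions open. First, the greedy certificate concerns a facility-location surrogate. It does not compare the selected gradient with the best one that $k$ examples could produce. Second, selection is only one way to summarize a gradient. Quantizers, zeroth-order sketches and subspace projections are others, and it is unclear what is lost by using only actual examples with nonnegative weights.

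Both questions need a lower bound that follows the geometry of the batch at hand. A worst-case example is not enough, since it allows an algorithm to be far from optimal on every other batch.

We show that one quantity answers both questions for unbiased summaries: the sum of the *unsquared* distances from the gradients to a best-fitting subspace. The link is a preconditioner that puts the gradient rays in a regularized isotropic position. The same preconditioner produces a selector and a hard distribution of gradient lengths.

Our contributions are the following.

- **A lower bound for every batch.** We bound the bias and variance of any compressor on radial rescalings of an arbitrary batch. For unbiased compressors the bound is tight up to constants in variance and size (Theorem 2, Corollary 1).
- **Local optimality of conic selection.** IsoRay matches every unbiased compressor of size $R$ with $O(R)$ examples. It matches the best unbiased $k$-example selector with $O(k\log(eb/k))$ examples (Theorem 1, Corollaries 1 and 2).
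- **A lower bound for every distribution.** On i.i.d. batches, the expected optimum of gradient matching is at least a constant times an expected spectral tail of the Gram matrix. This needs no rescaling, unbiasedness or moment condition (Theorem 3).

## 2 Related Work

**Online batch selection.** GREATS scores candidates against validation gradients through ghost inner products (Wang et al., 2024). CRAIG (Mirzasoleiman et al., 2020), GRAD-MATCH (Killamsetty et al., 2021) and PRISM match gradients greedily. Recent variants add partition constraints (Agrawal et al., 2026) or use leave-one-out targets (Chen et al., 2026). Schuller and Ganacim (2026) optimize unbiased selections by linear programming. We ask how small the matching error can be over all selectors.

**Sampling and thinning.** Sampling proportionally to gradient norms gives variance at most $A_0^2/k$ (Katharopoulos and Fleuret, 2018). Wang et al. (2018) find optimal sampling probabilities for orthonormal atoms. The cube method (Deville and Tillé, 2004) and kernel recombination (Hayakawa et al., 2022) preserve a few linear statistics exactly. Low-rank thinning gives spectral upper bounds with equal weights (Carrell et al., 2025). Our rounding step adapts the cube method, with the variance control of Bansal (2019). The main new results are the lower bounds that show it to be optimal.

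**Lower bounds for compression.** Coreset lower bounds typically construct a hard input (Phillips and Tai, 2020) or assume nondegeneracy (Campbell, 2024). The spectral bound of Bach (2017) concerns nodes fixed before the target and weights of bounded norm. Safaryan et al. (2022) treat compressors that must work on all vectors, and Li et al. (2026) optimize among random projectors. Nikolov and Tang (2024) prove domain-by-domain optimality for unbiased estimation under a privacy constraint. Our bound applies to each batch and to any scheme whose output lies in a short list of subspaces, the model of Temlyakov (1998).

**Isotropic position.** Our weights are a ridge-regularized form of $\ell_1$ Lewis weights (Lewis, 1978), in the spirit of ridge leverage scores (Cohen et al., 2017). Their contraction and monotonicity properties adapt arguments of Cohen and Peng (2015). Our hard distribution uses a walk that freezes coordinates at the faces of a cube, as in Lovett and Meka (2015). The quantity $A_m$ is the objective of robust subspace approximation (Clarkson and Woodruff, 2015).

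## 3 Preliminaries and Problem Formulation

**Online batch selection.** Fix a metric $M\succ0$ and absorb $M^{1/2}$ into the per-example gradients $g_1,\dots,g_b\in\mathbb R^p$, so all norms are Euclidean. Zero gradients are discarded. Let $K$ be the Gram matrix and $s=\sum_i g_i$. We work with sums, so squared errors for batch means are smaller by a factor $b^2$. Throughout, $C$ and $c$ denote positive universal constants.

A *$k$-selector* outputs a possibly random $\gamma\in\mathbb R^b$ with at most $k$ nonzero entries. It is *conic* if $\gamma\ge0$, and *unbiased* if $\mathbb E\sum_i\gamma_ig_i=s$. Define

$$\mathrm{OPT}_k=\min_{|\operatorname{supp}\gamma|\le k}\Big\|s-\sum_i\gamma_ig_i\Big\|^2 .$$

Signed weights are allowed here, so $\mathrm{OPT}_k/b^2$ is at most the optimum of the matching problem of Tang et al. (2026, Eq. 1).

**Subspace cost.** For real $m\ge0$, let

$$A_m=\min_{\dim V\le m}\sum_i\operatorname{dist}(g_i,V),\qquad \Lambda_m=\min_{\dim V\le m}\sum_i\operatorname{dist}(g_i,V)^2 ,$$

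where $V$ ranges over linear subspaces. Thus $\Lambda_m=\sum_{j>m}\lambda_j(K)$. Let $c^{\mathrm{cone}}(S)$ be PRISM's cost, the sum of squared distances to the nearest ray selected by $S$. These rays lie in a subspace of dimension at most $|S|$, so Cauchy–Schwarz gives

$$A_m^2\le b\,\Lambda_m\le b\,c^{\mathrm{cone}}(S)\qquad\text{whenever }1\le|S|\le m. \tag{1}$$

**Compressors.** A decoder designed for a single batch could simply store $s$. We therefore compare methods on *radial rescalings* $(r_ig_i)_i$, where $r\in[1-\varepsilon,1]^b$ and $0<\varepsilon\le1/2$. Write $s(r)=\sum_ir_ig_i$.

Let $R\ge1$ be an integer. A *compressor of size $R$* draws a seed independent of $r$. The seed determines a list of at most $2^R$ subspaces, each of dimension at most $R$. On input $r$, the compressor outputs a vector $\hat s$ in one of these subspaces, possibly using further randomness. Its design may depend on $g_1,\dots,g_b$, and its computation is unrestricted. Its bias and error are

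$$\beta=\sup_r\|\mathbb E\hat s-s(r)\|,\qquad v=\sup_r\mathbb E\|\hat s-s(r)\|^2 .$$

It is *unbiased* if $\beta=0$.

This model includes $R$-bit quantizers with arbitrary decoders, projections of rank $R$, and $R$ nonadaptive zeroth-order probes decoded linearly. Since $\binom bk\le(eb/k)^k$, it also includes every $k$-selector with $1\le k\le b$, with size

$$R_k=\lceil k\log_2(eb/k)\rceil .$$

**Why bias matters.** Take $b=2$, $k=1$, and independent scalar gradients equal to $2$ with probability $1/3$ and $-1$ otherwise. The true gradient is zero. On a mixed batch PRISM keeps the $2$ and gives the $-1$ no weight, so its expected update is $2/9$. Smaller steps reduce the effect of variance, but do not remove this drift.

## 4 Method: IsoRay

### 4.1 Ray-Isotropic Weights

Fix a scale $\tau>0$. For $S\subseteq[b]$ and positive weights $\pi=(\pi_i)_{i\in S}$, define

$$Q_S(\pi)=\sum_{i\in S}\frac{g_ig_i^\top}{\pi_i},\qquad H_S(\pi)=\big(\tau^2I+Q_S(\pi)\big)^{-1},\qquad F_S(\pi)_i=\sqrt{g_i^\top H_S(\pi)g_i}.$$

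We omit $S$ when $S=[b]$. At a fixed point $\pi=F(\pi)$, the rays $\hat g_i=H^{1/2}g_i/\pi_i$ are unit vectors and satisfy $\sum_i\pi_i\hat g_i\hat g_i^\top=I-\tau^2H$.

**Lemma 1 (Ray-isotropic weights).**

1. $F_S$ is order-preserving and is a $\frac12$-contraction in the metric $\|\log\pi-\log\pi'\|_\infty$. It has a unique fixed point $\pi^S$. Write $\pi^*=\pi^{[b]}$ and $N(\tau)=\sum_i\pi_i^*$.
2. $\pi_i^S\ge\pi_i^*$ for every $i\in S$.
3. Suppose $F(\pi)\le\pi$. Let $V$ be spanned by the eigenvectors of $Q(\pi)$ with eigenvalue above $\tau^2$. Then $\dim V\le2\sum_i\pi_i$ and $\operatorname{dist}(g_i,V)\le\sqrt2\,\tau\pi_i$.
4. $N(\tau)\le m+A_m/\tau$ for every $m\ge0$.

### 4.2 Conic Rounding

The rounding step takes a subspace $V$ and positive numbers $d_i\ge\operatorname{dist}(g_i,V)$. Put $h_i=P_{V^\perp}g_i$ and $\theta=2\sum_id_i/k$. Start from $x=d$, and call $i$ *active* if $0<x_i<\theta$.

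While more than $k/2$ coordinates are active, choose a nonzero $\zeta$ supported on them with

$$\sum_i\zeta_i=0,\qquad \sum_i\frac{\zeta_i}{d_i}P_Vg_i=0,\qquad \Big\|\sum_i\frac{\zeta_i}{d_i}h_i\Big\|^2\le2\|\zeta\|^2. \tag{2}$$

Take the maximal segment of $x+\mathbb R\zeta$ on which the active coordinates stay in $[0,\theta]$. Move to one of its two endpoints, with probabilities that make the mean displacement zero. At termination, output $\gamma_i=x_i/d_i$.

**Lemma 2 (Conic rounding).** If $k\ge4(\dim V+1)$, this procedure is well defined and stops within $b$ moves. Its output is nonnegative, has at most $k$ nonzero entries, and satisfies $\mathbb E\gamma_i=1$. The error $\sum_i\gamma_ig_i-s$ lies in $V^\perp$ and has mean square at most $4(\sum_id_i)^2/k$.

### 4.3 Implementation

> **Algorithm 1: IsoRay.** Input: Gram matrix $K$ and budget $k\ge8$.
>
> 1. If $\operatorname{rank}K\le k/8$, set $V=\operatorname{span}(g_i)_i$ and $d_i=\|g_i\|$, and go to step 5.
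> 2. For a scale $\tau$, let $\tilde\pi(\tau)$ be the first of $\mathbf 1,F(\mathbf 1),F(F(\mathbf 1)),\dots$ that satisfies $\pi\le\sqrt2F(\pi)$.
> 3. Set $\tau=32A_0/k$. While $\sum_i\tilde\pi_i(\tau/2)\le k/16$, halve $\tau$.
> 4. Take $V$ from Lemma 1(3) with $\pi=\tilde\pi(\tau)$, and set $d_i=\sqrt2\,\tau\pi_i$.
> 5. Return the conic rounding for $V$ and $d$.

The algorithm can run on the columns of $K^{1/2}$, so ghost inner products are all it needs. It uses $O(b+\log^2(b\kappa))$ inversions or eigendecompositions of matrices of order at most $b$. Here $\kappa$ is $\operatorname{tr}K$ divided by the smallest number among the diagonal entries and positive eigenvalues of $K$.

## 5 Theoretical Analysis

We state the upper bound first, then the lower bounds and their consequences. All proofs are in Appendices A and B.

**Theorem 1 (Variance of IsoRay).** For every batch and $k\ge8$, IsoRay is an unbiased conic $k$-selector with

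$$\mathbb E\Big\|\sum_i\gamma_ig_i-s\Big\|^2\le\frac{512\,A_{k/64}^2}{k}.$$

**Theorem 2 (Lower bound for every batch).** For every batch and $\varepsilon\in(0,1/2]$, every compressor of size $R$ on $[1-\varepsilon,1]^b$ satisfies

$$\sqrt{6Rv}+\sqrt b\,\beta\ \ge\ \frac{\varepsilon}{24}\,A_{288R}. \tag{3}$$

**Corollary 1 (Conic selection matches every unbiased compressor).** Fix any batch and $\varepsilon=1/2$. Let $v_R^*$ be the infimum of $v$ over unbiased compressors of size $R$. Then

$$c\,\frac{A_{288R}^2}{R}\ \le\ v_R^*\ \le\ 2\,\frac{A_{R/2}^2}{R}. \tag{4}$$

For $k\ge CR$, the variance of IsoRay on every rescaling $r\in[1/2,1]^b$ is at most $(CR/k)\,v_R^*\le v_R^*$.

**Significance of (4).** The constants do not depend on the batch size, the dimension, the gradient norms or the conditioning. Among unbiased summaries, using only actual examples with nonnegative weights therefore costs at most a constant factor in budget, on every gradient geometry. Conic cost has no such converse. It is positive whenever the batch has more than $k$ distinct rays, whereas IsoRay is exact whenever the rank is at most $k/8$.

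**Corollary 2 (Comparison with all selectors).** Fix any batch and $1\le k\le b$. Let $\mathrm{VAR}_k(r)$ be the infimum variance of unbiased $k$-selectors on the rescaled batch, with signed weights allowed. Let $\mathrm{OPT}_k(r)$ be its matching optimum. With suprema over $r\in[1/2,1]^b$,

$$\sup_r\mathrm{VAR}_k(r)\ge c\,\frac{A_{288R_k}^2}{R_k},\qquad \sup_r\mathrm{OPT}_k(r)\ge c\,\frac{A_{288R_k}^2}{b}.$$

Hence IsoRay with $k'\ge CR_k$ examples has, on every such rescaling, variance at most

$$\min\Big\{\sup_r\mathrm{VAR}_k(r),\ \ C\frac b{k'}\sup_r\mathrm{OPT}_k(r)\Big\}.$$

Appendix C shows that the rescaling, the logarithm and the gap between the two lower bounds are all necessary. For i.i.d. batches, however, sampling noise can replace the rescaling in the second comparison.

**Theorem 3 (Lower bound for every distribution).** Let $g_1,\dots,g_b$ be i.i.d. from any distribution on $\mathbb R^p$. Let $1\le k\le b$ and $m=Ck\log(eb/k)$. For all $t>0$,

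$$\Pr(\Lambda_m>288t)\le6\Pr(\mathrm{OPT}_k>t).$$

Consequently $\mathbb E\Lambda_m\le1728\,\mathbb E\,\mathrm{OPT}_k$, where either side may be infinite. IsoRay with $k'\ge64m$ examples satisfies

$$\mathbb E\Big\|\sum_i\gamma_ig_i-s\Big\|^2\le C\,\frac b{k'}\;\mathbb E\,\mathrm{OPT}_k. \tag{5}$$

At a fixed selection ratio, (5) approximates gradient matching itself within constant factors in expected error and subset size. Its comparator may search all subsets after seeing the batch.

We finally record the consequence for training. Here $\bar g_t$ and $\hat g_t$ are the batch mean and the selected mean in the original coordinates. The symbol $\mathbb E_t$ conditions on the history before batch $t$.

**Assumption 1.** The objective $f$ is $L$-smooth, with $\Delta_f=f(w_0)-\inf f<\infty$. The metric $0\prec M_t\preceq L_MI$ is fixed before batch $t$ is drawn. Moreover, $\mathbb E_t\bar g_t=\nabla f(w_t)$ and $\mathbb E_t\|\bar g_t-\nabla f(w_t)\|_{M_t}^2\le\sigma_M^2/b$.

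**Corollary 3 (Convergence without an error floor).** Under Assumption 1, run $w_{t+1}=w_t-\eta M_t\hat g_t$ with IsoRay, $k\ge8$ and $0<\eta\le1/(LL_M)$. Suppose the subspace cost of batch $t$ in the metric $M_t$ satisfies $512\,\mathbb E_tA_{k/64}^2/(kb^2)\le\nu$ for all $t$. Then

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|_{M_t}^2\le\frac{2\Delta_f}{\eta T}+\eta LL_M\Big(\frac{\sigma_M^2}{b}+\nu\Big).$$

The right side is $O(T^{-1/2})$ for $\eta\asymp T^{-1/2}$. In the corresponding bound for PRISM, conic cost appears as a term independent of the step size. By (1), the optimal conic cost of $k/64$ rays also controls $\nu$, but here it is multiplied by $\eta/k$.

## 6 Conclusion

Up to constants in variance and size, the local cost of summarizing any batch without bias is $A_R^2/R$. Selecting $O(R)$ examples with nonnegative weights attains it from the Gram matrix alone. At a fixed selection ratio, the same selector is a constant-factor bicriteria approximation to gradient matching, in expectation over i.i.d. batches from any distribution.

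## Limitations

Corollaries 1 and 2 compare worst cases over radial rescalings. They do not assert optimality on each unperturbed batch. The constants are large and give no useful comparison at $b=16$, $k=8$, and we report no experiments. The lower bounds concern matching one batch. They do not limit methods that cancel errors across steps, or that deliberately change the objective to reject corrupted data. Corollary 3 covers preconditioned SGD and not AdamW.

## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 1

(1) Increasing $\pi$ decreases $Q_S$ and increases $H_S$, so $F_S$ preserves order. For $\lambda\ge1$,

$$H_S(\lambda\pi)=\lambda\big(\lambda\tau^2I+Q_S(\pi)\big)^{-1}\preceq\lambda H_S(\pi).$$

Thus $\pi'\le\lambda\pi$ implies $F_S(\pi')\le\sqrt\lambda F_S(\pi)$. This is the contraction property, and Banach's theorem gives the fixed point.

(2) Removing terms from $Q$ increases $H$, so $F_S(\pi^*|_S)\ge\pi^*|_S$. The iterates of $F_S$ from $\pi^*|_S$ therefore increase, and they converge to $\pi^S$.

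(3) Each eigenvalue of $Q$ above $\tau^2$ contributes at least $1/2$ to

$$\operatorname{tr}(QH)=\sum_iF(\pi)_i^2/\pi_i\le\sum_i\pi_i.$$

This bounds $\dim V$. Also $H\succeq P_{V^\perp}/(2\tau^2)$, so $\operatorname{dist}(g_i,V)^2\le2\tau^2F(\pi)_i^2\le2\tau^2\pi_i^2$.

(4) Let $V$ attain $A_m$, and put $\delta_i=\operatorname{dist}(g_i,V)$ and $S=\{i:\pi_i^*>\delta_i/\tau\}$. Write $Q'=Q_S(\pi^*|_S)$. Then

$$\sum_{i\in S}\pi_i^*=\operatorname{tr}\big(Q'H(\pi^*)\big)\le\operatorname{tr}\big(Q'(\tau^2I+Q')^{-1}\big)\le\dim V+\tau^{-2}\sum_{j>\dim V}\lambda_j(Q').$$

The last sum is at most $\operatorname{tr}(P_{V^\perp}Q')=\sum_{i\in S}\delta_i^2/\pi_i^*\le\tau\sum_{i\in S}\delta_i$. Adding $\sum_{i\notin S}\pi_i^*\le\sum_{i\notin S}\delta_i/\tau$ proves the claim. ∎

### A.2 Proof of Lemma 2

Suppose $n>k/2$ coordinates are active. The Gram matrix of the active vectors $h_i/d_i$ has trace at most $n$, so fewer than $n/2$ of its eigenvalues exceed $2$. The inequality in (2) therefore holds on a subspace of dimension greater than $n/2>\dim V+1$. The equalities in (2) impose at most $\dim V+1$ constraints, so $\zeta$ exists. Each move permanently deactivates a coordinate.

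The sum $\sum_ix_i=\sum_id_i$ is conserved, so at most $k/2$ coordinates satisfy $x_i\ge\theta$. With at most $k/2$ active coordinates at termination, the support has size at most $k$.

The process $x$ is a bounded nonnegative martingale, which gives $\mathbb E\gamma_i=1$. Its moves preserve $\sum_i\gamma_iP_Vg_i$, so the error lies in $V^\perp$. Orthogonality of martingale increments and (2) give

$$\mathbb E\Big\|\sum_i(\gamma_i-1)h_i\Big\|^2\le2\sum_i\operatorname{Var}(x_i).$$

A coordinate with $d_i\ge\theta$ never moves. Any other coordinate stays in $[0,\theta]$ and has mean $d_i$, so its variance is at most $\theta d_i$. The right side is at most $2\theta\sum_id_i=4(\sum_id_i)^2/k$. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 1

Since $k\ge8$, Lemma 2 applies whenever $\dim V\le k/8$. If $\operatorname{rank}K\le k/8$, the error lies in both $V$ and $V^\perp$ and is zero. Assume now that the rank is larger, so $A_{k/8}>0$.

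We have $F(\mathbf 1)\le\mathbf 1$. Hence the iterates in step 2 decrease, and each satisfies $F(\pi)\le\pi$. By contraction, the distance from $\pi$ to $\pi^*$ is at most twice the distance from $\pi$ to $F(\pi)$. Therefore

$$\pi^*\le\tilde\pi\le2\pi^*.$$

At the initial scale, Lemma 1(4) with $m=0$ gives $\sum_i\tilde\pi_i\le k/16$. Step 3 preserves this inequality. Whenever it holds, Lemma 1(3) gives $\dim V\le k/8$ and $A_{k/8}\le\sqrt2\,\tau k/16$. Thus the halving stops.

At the final scale, Lemma 1(4) gives

$$\frac k{32}<N(\tau/2)\le\frac k{64}+\frac{2A_{k/64}}\tau .$$

Hence $\tau<128A_{k/64}/k$ and $\sum_id_i\le8\sqrt2\,A_{k/64}$. Lemma 2 proves the variance bound.

For the operation count, $A_0^2\le b\operatorname{tr}K$, and $A_{k/8}^2$ is at least the smallest positive eigenvalue of $K$. So there are $O(\log(b\kappa))$ halvings. At each scale $F(\mathbf 1)_i^2\ge K_{ii}/(\tau^2+\operatorname{tr}K)$, so contraction ends step 2 within $O(\log(b\kappa))$ iterations. ∎

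### B.2 Proof of Theorem 2

We construct a random change of gradient lengths whose total effect is short but strongly correlated with a Gaussian vector. An output confined to few low-dimensional subspaces can reproduce that correlation only by being long.

**Lemma 3 (Hard radial perturbation).** For every $\tau>0$ there are jointly distributed $u$ and $\xi$ with the following properties. The vector $u\in[-1,1]^b$ takes finitely many values, and $\xi$ is standard Gaussian in $\operatorname{span}(g_i)_i$. With $z=\sum_iu_ig_i$,

$$a:=\mathbb E\langle z,\xi\rangle\ge\frac{\tau N(\tau)}3,\qquad \mathbb E\|z\|^2\le2\tau a .$$

*Proof.* For each $S$, evaluate $Q_S$ and $H_S$ at the fixed point $\pi^S$. Define

$$y_i^S=\frac{\tau H_Sg_i}{\pi_i^S}\quad(i\in S),\qquad J_S=Q_SH_S,$$

with $y_i^S=0$ for $i\notin S$ and $J_\emptyset=0$. Since $\tau^2H_S\preceq I$, we have $\|y_i^S\|\le1$. The matrix $J_S$ is symmetric and satisfies

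$$0\preceq J_S\preceq I,\qquad \sum_ig_i(y_i^S)^\top=\tau J_S,\qquad \operatorname{tr}J_S=\sum_{i\in S}\pi_i^S\ge\sum_{i\in S}\pi_i^*. \tag{6}$$

The last inequality is Lemma 1(2).

Let $B_t$ be standard Brownian motion in $\operatorname{span}(g_i)_i$. Starting from $u(0)=0$, set

$$S_t=\{i:|u_i(t)|<1\},\qquad du_i(t)=\langle y_i^{S_t},dB_t\rangle .$$

The coefficients change only when a coordinate reaches $\pm1$ and freezes. So the process is defined through at most $b$ successive stopping times, and it stays in $[-1,1]^b$. By Itô's isometry,

$$\Pr(i\notin S_t)\le\mathbb E\,u_i(t)^2\le t. \tag{7}$$

The vector $z(t)=\sum_iu_i(t)g_i$ satisfies $dz=\tau J_{S_t}dB_t$. Itô's isometry, (6) and (7) give

$$\mathbb E\langle z(1),B_1\rangle=\tau\int_0^1\mathbb E\operatorname{tr}J_{S_t}\,dt\ \ge\ \tau N(\tau)\int_0^1(1-t)\,dt=\frac{\tau N(\tau)}2,$$

$$\mathbb E\|z(1)\|^2=\tau^2\int_0^1\mathbb E\operatorname{tr}J_{S_t}^2\,dt\ \le\ \tau\,\mathbb E\langle z(1),B_1\rangle .$$

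Take $\xi=B_1$, and obtain $u$ by rounding $u(1)$ to a finite grid in $[-1,1]^b$. This changes $z$ by at most the mesh times $A_0$. For a fine enough mesh, both stated inequalities hold. ∎

**Lemma 4 (Correlation with a list of subspaces).** Let $\xi$ be centered Gaussian with covariance at most $I$. Let $\mathcal L$ be a random list, independent of $\xi$, of at most $2^R$ subspaces of dimension at most $R+1$. Any random vector $Y$ lying in one of them satisfies

$$\mathbb E\langle Y,\xi\rangle\le\sqrt{6R\,\mathbb E\|Y\|^2}.$$

*Proof.* For a fixed subspace $U$ of dimension at most $R+1$, we have $\mathbb E\exp(\|P_U\xi\|^2/4)\le2^{(R+1)/2}\le2^R$. Jensen's inequality gives

$$\mathbb E\max_{U\in\mathcal L}\|P_U\xi\|^2\le4\ln(2^R\cdot2^R)\le6R.$$

Now use $\langle Y,\xi\rangle\le\|Y\|\max_{U\in\mathcal L}\|P_U\xi\|$ and Cauchy–Schwarz. ∎

*Proof of Theorem 2.* Put $m=288R$. We may assume $A_m>0$ and $v<\infty$. Set $\tau=A_m/m$.

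If $N(\tau)<m/2$, Lemma 1(3) would give $A_m\le\sqrt2\,\tau N(\tau)<A_m$. Hence $N(\tau)\ge m/2$. The variables of Lemma 3 therefore satisfy

$$a\ge\frac{\tau m}6=\frac{A_m}6,\qquad \mathbb E\|z\|^2\le2\tau a\le\frac{12a^2}m. \tag{8}$$

Run the compressor on $r=(1-\varepsilon/2)\mathbf 1+(\varepsilon/2)u$, with all its randomness independent of $(u,\xi)$. Define

$$Y=\frac2\varepsilon\big(\hat s-(1-\varepsilon/2)s\big),\qquad\text{so that}\qquad Y-z=\frac2\varepsilon\big(\hat s-s(r)\big).$$

Given $(u,\xi)$, the mean of $Y-z$ has norm at most $2\beta/\varepsilon$. Since $\mathbb E\|\xi\|\le\sqrt b$,

$$\mathbb E\langle z-Y,\xi\rangle\le\frac2\varepsilon\sqrt b\,\beta .$$

Adjoining $s$ to each subspace of the compressor gives a list to which Lemma 4 applies. By the triangle inequality in $L^2$ and (8),

$$\mathbb E\langle Y,\xi\rangle\le\sqrt{6R}\Big(\frac2\varepsilon\sqrt v+a\sqrt{12/m}\Big)=\frac2\varepsilon\sqrt{6Rv}+\frac a2 .$$

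The left sides of the last two displays sum to $a$. Hence $\sqrt{6Rv}+\sqrt b\,\beta\ge\varepsilon a/4\ge\varepsilon A_m/24$. ∎

### B.3 Proof of Corollaries 1 and 2

The lower bound in (4) is (3) with $\beta=0$.

For the upper bound, let $V$ attain $A=A_{R/2}$, and put $h_i=P_{V^\perp}g_i$. If $A=0$, output $s(r)\in V$. Otherwise let the seed be $n=\lceil R/2\rceil$ independent indices $i_1,\dots,i_n$, drawn with probabilities $\|h_i\|/A$. Output

$$\hat s=P_Vs(r)+\frac An\sum_{j=1}^nr_{i_j}\frac{h_{i_j}}{\|h_{i_j}\|}.$$

This is unbiased, has variance at most $A^2/n$, and lies in a subspace of dimension at most $R$ determined by the seed.

Rescaling by $r\le\mathbf 1$ cannot increase any $A_m$. For $k\ge64\cdot288R$, Theorem 1 therefore bounds the variance of IsoRay on each rescaling by $512A_{288R}^2/k$. Together with (4), this proves Corollary 1.

For Corollary 2, choose for each $r$ an unbiased $k$-selector whose variance is arbitrarily close to $\mathrm{VAR}_k(r)$. Rescaling does not change the span of any subset, so these choices form an unbiased compressor of size $R_k$. Inequality (4) gives the first bound.

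Choosing a minimizer of $\mathrm{OPT}_k(r)$ instead gives a compressor with $v=\sup_r\mathrm{OPT}_k(r)$ and $\beta\le\sqrt v$. If $A_{288R_k}>0$, then $6R_k\le b$, and (3) yields $2\sqrt{bv}\ge A_{288R_k}/48$. This is the second bound. The comparisons with IsoRay follow from Theorem 1 as above. ∎

### B.4 Proof of Theorem 3

We use two published results.

- **Small-ball bound** (Rudelson and Vershynin, 2013, Corollary 2.4). Let $\sigma$ have independent uniform $\pm1$ entries. For every nonzero matrix $B$ and every vector $y$,
$$\Pr\big(\|B\sigma-y\|<\tfrac12\|B\|_F\big)\le2\exp\big(-c\|B\|_F^2/\|B\|_{\mathrm{op}}^2\big).$$
- **Expanders** (Marcus et al., 2018). For every $b$ there is a bipartite multigraph on $b+b$ vertices, formed by three perfect matchings, whose second-largest adjacency eigenvalue is at most $2\sqrt2$.

For a matrix $B$, write $\Lambda_j(B)$ for the sum of its squared singular values beyond the first $j$. Put $n=\lceil C_1k\log(eb/k)\rceil$, with $C_1$ a large universal constant.

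**Step 1: matching is limited by the tail of pairwise differences.** Draw $2b$ i.i.d. points $a_1,a_1',\dots,a_b,a_b'$. Let $D$ have columns $D_i=(a_i-a_i')/2$, and put $Z=\Lambda_{k+n}(D)$. With independent uniform signs $\sigma_i$, the vectors

$$g_i=(a_i+a_i')/2+\sigma_iD_i$$

form an i.i.d. batch. Condition on the $2b$ points and suppose $Z>0$.

Fix a subspace $U$ spanned by $k$ of these points, and let $B=P_{U^\perp}D$. Since $D-B$ has rank at most $k$, we have $\Lambda_n(B)\ge Z$. Form $B'$ by capping the singular values of $B$ at $\sqrt{Z/n}$. Either $n$ singular values reach the cap, or all those beyond the $n$-th are unchanged. In both cases

$$\|B'\|_F^2\ge Z,\qquad \|B'\|_F^2/\|B'\|_{\mathrm{op}}^2\ge n .$$

The matrix $B'$ is $B$ multiplied on the left by a contraction. Hence $\operatorname{dist}(s,U)\ge\|B'\sigma-y\|$ for some $y$ that does not depend on $\sigma$. The small-ball bound gives

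$$\Pr\big(\operatorname{dist}(s,U)^2<Z/4\big)\le2e^{-cn}.$$

There are at most $(2eb/k)^k$ choices of $U$, and every $k$-subset of the batch spans one of them. For $C_1$ large, a union bound shows that $\mathrm{OPT}_k\ge Z/4$ with conditional probability at least $1/2$. Therefore

$$\Pr(Z>4t)\le2\Pr(\mathrm{OPT}_k>t). \tag{9}$$

**Step 2: differences control the batch.** Place $2b$ i.i.d. points $x_v$ on the vertices of the expander. Each of its three matchings gives a matrix of half-differences with the same law as $D$. Let $Z_1,Z_2,Z_3$ be the corresponding copies of $Z$. They need not be independent. Let $V_1,V_2,V_3$ be subspaces of dimension at most $k+n$ attaining them.

Let $V$ be spanned by $V_1,V_2,V_3$ and the mean of the $2b$ points. Then $\dim V\le3(k+n)+1\le m$, for a large enough constant in the definition of $m$. The vectors $P_{V^\perp}x_v$ sum to zero, and the graph Laplacian has spectral gap at least $3-2\sqrt2>1/6$. Thus

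$$\sum_v\|P_{V^\perp}x_v\|^2\le6\sum_{\{v,v'\}\text{ edge}}\|P_{V^\perp}(x_v-x_{v'})\|^2\le24(Z_1+Z_2+Z_3).$$

One side of the graph is an i.i.d. batch, and its tail $\Lambda_m$ is at most the left side. With (9),

$$\Pr(\Lambda_m>288t)\le3\Pr(Z>4t)\le6\Pr(\mathrm{OPT}_k>t).$$

Integrating over $t$ gives the bound on expectations. Theorem 1 and (1) then give (5). ∎

### B.5 Proof of Corollary 3

Given the batch, $\hat g_t$ has mean $\bar g_t$. Theorem 1 and Assumption 1 therefore give $\mathbb E_t\hat g_t=\nabla f(w_t)$ and

$$\mathbb E_t\|\hat g_t\|_{M_t}^2\le\|\nabla f(w_t)\|_{M_t}^2+\sigma_M^2/b+\nu .$$

Use smoothness, $M_t^2\preceq L_MM_t$ and $\eta LL_M\le1$ to obtain

$$\mathbb E_tf(w_{t+1})\le f(w_t)-\frac\eta2\|\nabla f(w_t)\|_{M_t}^2+\frac{\eta^2LL_M}2\Big(\frac{\sigma_M^2}b+\nu\Big).$$

Take expectations, sum over $t<T$, and divide by $\eta T/2$. ∎

## Appendix C: Additional Theoretical Results

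**Proposition 1 (The restrictions in Corollary 2 are necessary).** The first lower bound of Corollary 2 fails, for every choice of universal constants, after any one of the following changes:

1. restricting to $r=\mathbf 1$;
2. replacing $\mathrm{VAR}_k$ by $\mathrm{OPT}_k$;
3. replacing $R_k$ by a quantity that is $o(k\log(b/k))$ as $b/k\to\infty$.

*Proof.* A batch containing $n$ orthonormal vectors has $A_j\ge n-j$. Indeed, their distances to a $j$-dimensional subspace are at most $1$, and the squares of these distances sum to at least $n-j$.

(1) The batch $\pm e_1,\dots,\pm e_n$ has sum zero, so $\mathrm{VAR}_k(\mathbf 1)=0$. The claimed lower bound is positive for large $n$.

(2) For the batch $e_1,\dots,e_b$, the choice $\gamma=0$ gives $\mathrm{OPT}_k(r)\le b$. For fixed $k$, the claimed bound has order $b^2/\log b$.

(3) Split $kq$ coordinates into $k$ blocks of size $q$. Take all nonzero $0/1$ vectors supported in one block, and multiply those with more than one nonzero entry by $2^{-q}$. Then $b=k(2^q-1)$, and every $s(r)$ lies in $[0,2]^{kq}$.

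Round each coordinate of $s(r)$ to $0$ or $2$ without bias. The result is a nonnegative combination of at most $k$ batch vectors, one per block, and its variance is at most $kq$. On the other hand, $A_j^2/j\ge(kq)^2/(4j)$ for $0<j\le kq/2$. This exceeds $kq$ by an unbounded factor when $j=o(kq)$. ∎
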